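# When can an integrator be added to a neural network controller?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when incremental stability of a neural network control loop guarantees that an added integrator can achieve offset-free tracking. We consider square discrete-time linear plants without a zero at one, controlled by a globally Lipschitz network. We ask for one constant integrator gain that makes the steady state of every constant reference globally exponentially stable. If the loop without integrator contracts in a quadratic norm, such a gain always exists and we give it in closed form. The same formula turns every solution of the standard linear matrix inequality for stability into a solution of the one for tracking. If the loop contracts in an arbitrary norm, a gain is guaranteed exactly for plants with at most two outputs. If it is only incrementally exponentially input-to-state stable, a gain is guaranteed exactly for plants with one output. In each remaining case, we construct a plant and a ReLU state feedback network for which every invertible gain, small or large, leaves some setpoint unstable.

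## 1 Introduction

Neural network (NN) controllers are obtained from data and rarely produce the exact input that a setpoint requires. Pauli et al. (2021) remove the resulting offset by placing an integrator in parallel to the network. Building on the stability analysis of Yin et al. (2022), they verify tracking for linear plants by linear matrix inequalities (LMIs). The integrator gain is part of their problem data, and their conditions are no longer LMIs once it becomes a decision variable. This raises a prior question: if the network already renders the plant incrementally stable, does a suitable gain exist at all?

For a stable linear loop with invertible DC gain, the answer is yes (Davison, 1976), and Morari (1985) studies families of such loops. Results for nonlinear loops require more than stability. Desoer and Lin (1985) and Simpson-Porco (2021b) assume that the steady-state map, composed with the gain, is strongly monotone. Simpson-Porco (2021a) relaxes this to contraction of the slow dynamics. For contracting recurrent NNs, Gokhale et al. (2026) obtain a gain provided that a second LMI is feasible. Giaccagli et al. (2022, 2023) give sufficient conditions for global integral action in which a state feedback is designed together with the integrator. These works cover more general plants than ours, but they do not decide when stability of the loop alone implies that a constant gain exists.

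In this paper, we settle this question for the architecture of Pauli et al. (2021), i.e., for a square linear plant without a zero at one and a globally Lipschitz network. The answer depends on the type of incremental stability and on the number $m$ of outputs. The table shows whether a globally stabilizing gain, common to all references, is guaranteed to exist.

| Loop without integrator | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| contracting in a quadratic norm | yes | yes | yes |
| contracting in some norm | yes | yes | no |
| incrementally exponentially input-to-state stable | yes | no | no |

The positive entries need no monotonicity assumption and no second LMI. They exploit that the network and the integrator act through the same input. In the first row, the gain is explicit and depends on the network only through the contraction metric and rate. The negative entries exclude all gains, not only low ones, and they occur although the steady-state map is a bi-Lipschitz bijection.

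In Section 2, we formulate the problem and describe the steady states. Section 3 contains the existence results and their consequences for the LMIs and the region of attraction (RoA). In Section 4, we construct the counterexamples, and Section 5 concludes the paper.

## 2 Setpoint tracking with a given network

In this section, we introduce the closed loop and the three stability properties. We write $|\cdot|$ for the Euclidean norm and $\|x\|_P=(x^\top Px)^{1/2}$, and we use the same symbols for induced matrix norms. A superscript $+$ denotes the next time step.

### 2.1 Problem setting

We consider the interconnection

$$
x^+=Ax+Bu,\qquad y=Cx,\qquad u=\kappa(x,r)+k_\xi\xi,\qquad \xi^+=\xi+r-y \tag{1}
$$

with $x\in\mathbb R^n$ and $u,y,\xi,r\in\mathbb R^m$. The reference $r$ is constant. The controller $\kappa$ is globally Lipschitz, as is every feed-forward NN with slope-restricted activation functions. Throughout, we assume that the plant has no zero at one, i.e., that the inverse

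$$
\begin{bmatrix}A-I&B\\ C&0\end{bmatrix}^{-1}=:\begin{bmatrix}S&M\\ *&U\end{bmatrix}
$$

exists. Then $B$ and $M$ have full column rank and

$$
(I-A)M=BU,\qquad CM=I,\qquad S(A-I)+MC=I,\qquad SB=0. \tag{2}
$$

Let $\psi_r(y):=Uy-\kappa(My,r)$. For invertible $k_\xi\in\mathbb R^{m\times m}$, the unique steady state of (1) is $x_*=Mr$, $\xi_*=k_\xi^{-1}\psi_r(r)$. We call an invertible $k_\xi$ a *tracking gain* if this steady state is globally exponentially stable for every $r$. In that case, $y_k\to r$ from all initial conditions.

### 2.2 Incremental stability

With $F_r(x):=Ax+B\kappa(x,r)$, the loop without integrator reads

$$
x^+=F_r(x)+B\nu, \tag{3}
$$

where $\nu$ is an external input. We distinguish three properties, with constants $\rho\in(0,1)$, $c>0$, and norms that are independent of $r$.

- **(Q)** For some $P\succ0$, we have $\|F_r(x)-F_r(x')\|_P\le\rho\|x-x'\|_P$ for all $x,x',r$.
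- **(N)** The same inequality holds for some norm $\|\cdot\|$ on $\mathbb R^n$.
- **(I)** Any two solutions of (3) with the same $r$ satisfy
$$|x_k-x_k'|\le c\rho^k|x_0-x_0'|+c\sum_{j=0}^{k-1}\rho^{k-1-j}|\nu_j-\nu_j'|.$$

Clearly, (Q) implies (N) and (N) implies (I).

### 2.3 Steady-state maps

The equilibria of (3) are the pairs $(x,\nu)=(My,\psi_r(y))$ with $y\in\mathbb R^m$. Under (I), some iterate of $x\mapsto F_r(x)+B\nu$ is a contraction. Hence every constant $\nu$ has a unique equilibrium state, which is globally exponentially stable and $c/(1-\rho)$-Lipschitz in $\nu$. Thus the steady-state map $\nu\mapsto y$ equals $\psi_r^{-1}$ and is bi-Lipschitz, uniformly in $r$.

For a linear feedback $K$, (2) gives $(I-A-BK)M=B(U-KM)$. If $K$ is stabilizing, i.e., $A+BK$ is Schur, then $U-KM$ is therefore invertible and the DC gain is

$$
G(K):=C(I-A-BK)^{-1}B=(U-KM)^{-1}. \tag{4}
$$

## 3 Stability analysis

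In this section, we prove the positive entries of the table. First, we give an explicit gain under (Q). Then we show that it preserves the LMI conditions, and finally we treat (N) and (I).

### 3.1 An explicit gain for quadratic norms

For $P\succ0$, let $\Pi:=B(B^\top PB)^{-1}B^\top P$ be the $P$-orthogonal projection onto the range of $B$. Let $\gamma:=\|\Pi(I+S)\|_P$ and note that $\gamma\ge1$ because $SB=0$. We choose

$$
k_\xi=\varepsilon\,(B^\top PB)^{-1}B^\top PM,\qquad 0<\varepsilon\le\frac{1-\rho}{1+\gamma}. \tag{5}
$$

In the errors $e=x-x_*$ and $\tilde\xi=\xi-\xi_*$, we define

$$
z:=\Pi\big(M\tilde\xi-(I+S)e\big),\qquad V:=\|e\|_P^2-\varepsilon\|\Pi e\|_P^2+\varepsilon\|z\|_P^2 .
$$

The passage to $z$ is a change of variables of forwarding type, cf. Giaccagli et al. (2022). Here it is linear and does not involve the network.

**Theorem 1.** *Suppose (Q) holds. Then, for any $m$, (5) is a tracking gain, and $V^+\le(1-\varepsilon)V$ along all solutions of (1).*

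*Proof.* We first show that $k_\xi$ is invertible. Let $k_\xi y=0$ and $e=My$, so that $\Pi e=0$. By (2), the vector $F_r(e)-F_r(0)$ differs from $e$ by an element of the range of $B$, which is $P$-orthogonal to $e$. Its norm is therefore at least $\|e\|_P$. By (Q), $e=0$ and hence $y=Ce=0$.

Since $Bk_\xi=\varepsilon\Pi M$, the map $(e,\tilde\xi)\mapsto(e,z)$ is injective. Thus

$$
V\ge(1-\varepsilon)\|e\|_P^2+\varepsilon\|z\|_P^2 \tag{6}
$$

shows that $V$ is positive definite.

Let $f:=F_r(x)-F_r(x_*)$. The error dynamics are $e^+=f+\varepsilon\Pi M\tilde\xi$ and $\tilde\xi^+=\tilde\xi-Ce$. As $e^+-Ae$ lies in the range of $B$, (2) gives $Se^+=SAe=(I+S-MC)e$. It follows that

$$
z^+=z-\Pi e^+,\qquad e^+=g+\varepsilon z,\qquad g:=f+\varepsilon\Pi(I+S)e .
$$

Using $\Pi z=z$, we obtain the identity

$$
V^+=\|e^+\|_P^2-2\varepsilon z^\top Pe^++\varepsilon\|z\|_P^2=\|g\|_P^2+\varepsilon(1-\varepsilon)\|z\|_P^2 . \tag{7}
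$$

By (Q) and (5), $\|g\|_P\le(\rho+\varepsilon\gamma)\|e\|_P\le(1-\varepsilon)\|e\|_P$. Together with (6), this yields $V^+\le(1-\varepsilon)V$. ∎

In particular, the network can be retrained without retuning the integrator as long as (Q) is kept with the same $P$ and $\rho$.

### 3.2 LMI conditions and the region of attraction

Now let $\kappa$ be a feed-forward NN. We stack the deviations of the hidden neurons' inputs and outputs from their steady-state values in $v$ and $w$. Then $v=N_0e+N_1w$ with $N_1$ strictly lower triangular, and the deviation of $\kappa$ is $N_lw$. For diagonal matrices $\alpha,\beta$ of global or local sector bounds and a diagonal multiplier $\Lambda\succeq0$, let

$$
\sigma_\Lambda(e,w):=2(w-\alpha v)^\top\Lambda(\beta v-w).
$$

The stability LMI without integrator (Yin et al., 2022) is strict. It therefore says that, for some $\rho\in(0,1)$,

$$
\|Ae+BN_lw\|_P^2+\sigma_\Lambda(e,w)<\rho^2\|e\|_P^2\qquad\text{for all }(e,w)\ne0. \tag{8}
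$$

The tracking LMI of Pauli et al. (2021) asks for a positive definite quadratic form $\tilde V$ and a multiplier $\tilde\Lambda$ such that

$$
\tilde V(Ae+BN_lw+Bk_\xi\tilde\xi,\ \tilde\xi-Ce)-\tilde V(e,\tilde\xi)+\sigma_{\tilde\Lambda}(e,w)<0\qquad\text{for all }(e,\tilde\xi,w)\ne0. \tag{9}
$$

**Theorem 2.** *Suppose $P\succ0$ and $\Lambda$ satisfy (8). Then the gain (5) is invertible and (9) holds with*

$$
\tilde V=\frac{V}{1-\varepsilon},\qquad \tilde\Lambda=\frac{\rho+\varepsilon\gamma}{\rho(1-\varepsilon)}\,\Lambda .
$$

*Moreover, the projection of $\{\tilde V\le1\}$ onto the $e$-coordinates lies between $\sqrt{1-\varepsilon}\,\mathcal E$ and $\mathcal E:=\{e:\|e\|_P\le1\}$.*

*Proof.* For every $e$, there is a $w$ with $w=\alpha v$, and for this $w$, (8) gives $\|Ae+BN_lw\|_P\le\rho\|e\|_P$. Invertibility of $k_\xi$ then follows as in Theorem 1. Identity (7) only uses that $f-Ae$ lies in the range of $B$, so it holds for $f=Ae+BN_lw$ with any $w$.

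Let $\theta:=(\rho+\varepsilon\gamma)/\rho$. The triangle and Cauchy–Schwarz inequalities give $\|g\|_P^2\le\theta\|f\|_P^2+(\rho+\varepsilon\gamma)\varepsilon\gamma\|e\|_P^2$. With (8), we get

$$
\|g\|_P^2+\theta\sigma_\Lambda(e,w)\le(\rho+\varepsilon\gamma)^2\|e\|_P^2,
$$

with strict inequality unless $(e,w)=0$. By (6) and (7), $V^+-V+\theta\sigma_\Lambda\le-\varepsilon V$, again strictly unless $(e,w)=0$. In the latter case, $V>0$ for $\tilde\xi\neq0$. This proves (9).

By (6), $\tilde V\ge\|e\|_P^2$, which gives the outer inclusion. For the inner one, we choose $\tilde\xi$ such that $z=0$, so that $\tilde V\le\|e\|_P^2/(1-\varepsilon)$. ∎

For a fixed reference, the local analysis additionally requires the ellipsoid to lie in a set of plant states on which the local sector bounds are valid. By the outer inclusion, this requirement is inherited as well. Hence the local tracking conditions are feasible whenever the local stability conditions at $x_*$ are. Projected onto the plant states, the certified RoA shrinks at most by the factor $\sqrt{1-\varepsilon}$.

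### 3.3 Plants with one or two outputs

Without a quadratic norm, we use a separation of time scales. The next lemma is a global, nonsmooth version of the low-gain results of Desoer and Lin (1985) and Simpson-Porco (2021b). We include its proof because we need uniform constants.

**Lemma 3.** *Let $\Phi$, $\bar x$, and $h$ be $L$-Lipschitz. Suppose that for every constant $\nu$, the solutions of $x^+=\Phi(x,\nu)$ satisfy $|x_k-\bar x(\nu)|\le c\rho^k|x_0-\bar x(\nu)|$ with $\rho<1$. Suppose further that $\pi:=h\circ\bar x$ satisfies $(\pi(\nu)-\pi(\nu'))^\top(\nu-\nu')\ge\mu|\nu-\nu'|^2$ with $\mu>0$. Then there is $\varepsilon_*>0$, depending only on $L,c,\rho,\mu$, such that*

$$
x^+=\Phi(x,\nu),\qquad \nu^+=\nu-\varepsilon h(x)
$$

*has a globally exponentially stable equilibrium for all $\varepsilon\in(0,\varepsilon_*]$. The stability constants depend only on $L,c,\rho,\mu,\varepsilon$.*

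*Proof.* For small $\varepsilon$, the map $\nu\mapsto\nu-\varepsilon\pi(\nu)$ contracts with factor $1-\varepsilon\mu/2$. Let $\nu_*$ be its fixed point, $a:=|x-\bar x(\nu)|$, and $b:=|\nu-\nu_*|$. Choose $T\ge1$ with $c\rho^T\le1/2$. Define $W(x,\nu):=\sum_{k=0}^{T-1}|x_k-\bar x(\nu)|$ along the solution with $x_0=x$ and constant $\nu$.

Then $W$ is Lipschitz, $a\le W\le ca/(1-\rho)$, and $W(\Phi(x,\nu),\nu)\le W(x,\nu)-a/2$. Since $|h(x)|\le La+L^2b$, there is a constant $c_1=c_1(L,c,\rho)$ with

$$
W^+\le W-a/2+\varepsilon c_1(a+b),\qquad b^+\le(1-\varepsilon\mu/2)b+\varepsilon c_1a .
$$

For small $\varepsilon$, the function $W+(4c_1/\mu)b$ thus decreases by at least $a/4+\varepsilon c_1b$ in each step, which proves the claim. ∎

For two outputs, we close the loops one after the other, a classical idea in linear control (Mayne, 1973). Convexity provides input directions for which both loops are monotone.

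**Theorem 4.** *A tracking gain exists if (i) $m=1$ and (I) holds, or if (ii) $m=2$ and (N) holds.*

*Proof.* (i) By Section 2.3, $\psi_r$ is a continuous bijection of $\mathbb R$ and hence strictly monotone. The number $\psi_r(1)-\psi_r(0)$ is nonzero and continuous in $r$, so its sign does not depend on $r$. After replacing $\nu$ by $-\nu$ if necessary, $\psi_r^{-1}$ is strongly increasing, uniformly in $r$. Lemma 3 with $h(x)=Cx-r$ yields a tracking gain $k_\xi=\pm\varepsilon$.

(ii) The set $\mathcal K:=\{K:\|A+BK\|\le\rho\}$ is compact and convex. By (4), $\mathcal J:=\{U-KM:K\in\mathcal K\}$ is a compact convex set of invertible matrices. For all $r,y,y'$,

$$
\psi_r(y)-\psi_r(y')=J(y-y')\qquad\text{for some }J\in\mathcal J. \tag{10}
$$

Indeed, if $\kappa$ is smooth in $x$, its Jacobians lie in $\mathcal K$ and (10) follows by integration along a segment. The general case follows by mollification in $x$, which preserves (N), and compactness of $\mathcal J$.

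The second columns of the matrices in $\mathcal J$ form a compact convex set that avoids the origin. By separation, there is an invertible matrix $R$ with $(RJ)_{22}>0$ for all $J\in\mathcal J$. The determinant has constant sign on $\mathcal J$, so we can choose the sign of the first row of $R$ such that also $\det(RJ)>0$. Both quantities are bounded above and bounded away from zero.

We set $\nu=R^{-1}\eta$. By (10), the difference of two equilibria of (3) satisfies $\Delta\eta=RJ\Delta y$. If $\Delta\eta_2=0$, then

$$
\Delta y_1=\frac{(RJ)_{22}}{\det(RJ)}\,\Delta\eta_1 .
$$

Hence Lemma 3 allows us to close the loop $\eta_1^+=\eta_1+\varepsilon_1(r_1-y_1)$, with $\varepsilon_1$ and the stability constants independent of $r$ and of the constant input $\eta_2$.

The resulting system has the state $(x,\eta_1)$ and the input $\eta_2$. Its equilibria satisfy $y_1=r_1$, so $\Delta\eta_2=(RJ)_{22}\Delta y_2$. Thus the equilibrium is Lipschitz in $\eta_2$, and $y_2$ is strongly increasing in $\eta_2$. A second application of Lemma 3 closes the loop $\eta_2^+=\eta_2+\varepsilon_2(r_2-y_2)$ and shows that $k_\xi=R^{-1}\operatorname{diag}(\varepsilon_1,\varepsilon_2)$ is a tracking gain. ∎

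## 4 Counterexamples

In this section, we show that neither restriction on $m$ in Theorem 4 can be relaxed.

**Theorem 5.** *For every $m\ge3$, there exist a plant without a zero at one, a ReLU state feedback network $\kappa(x)$ satisfying (N), and finitely many references such that every invertible $k_\xi$ renders the steady state of at least one of these references unstable. The same holds for every $m\ge2$ with (I) in place of (N).*

We first reduce the theorem to finding linear feedbacks whose DC gains have the zero matrix in their convex hull. We then find such feedbacks for (N) and for (I).

### 4.1 From DC gains to ReLU networks

Consider a smooth path $K(s)$, $s\in\mathbb R$, of stabilizing feedbacks that is constant for $s\le0$ and for $s\ge1$. We call it *obstructing* if it takes constant values $K_i$ on finitely many open intervals such that zero is an interior point of $\operatorname{conv}\{G(K_i)\}\subset\mathbb R^{m\times m}$.

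Every open connected set $\mathcal O$ of stabilizing feedbacks with $0\in\operatorname{conv}G(\mathcal O)$ contains an obstructing path. Indeed, $G$ is an open map by (4), so $\operatorname{conv}G(\mathcal O)$ contains a simplex around zero. Its vertices are convex combinations of finitely many $G(K_i)$, and we join these $K_i$ in $\mathcal O$, pausing at each.

For small integrator gains, instability can be read off the DC gain (Morari, 1985). To exclude all gains, we delay the output by $d$ steps. That is, we append states $x_{(1)}^+=Cx$ and $x_{(j+1)}^+=x_{(j)}$, which the network does not read, and we set $y=x_{(d)}$. This creates no zero at one. It preserves (I), since the new states are delayed copies of $Cx$. It also preserves (N), as the norm $\|x\|+\epsilon\sum_j2^{-j}|x_{(j)}|$ with small $\epsilon>0$ shows.

**Lemma 6.** *For every obstructing path, there are $c>0$ and a delay $d$ with the following property. For each $\delta>0$, there is a ReLU network $\kappa$ whose Jacobian satisfies*

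$$
|D\kappa(x)-K(\delta\log|x|)|\le c\delta\qquad\text{for almost all }x, \tag{11}
$$

*and there are finitely many references $r_i$ such that, for the delayed plant, every invertible $k_\xi$ renders the steady state of some $r_i$ unstable.*

*Proof.* **Step 1: the network.** The map $\kappa_0(x):=K(\delta\log|x|)x$ is smooth, and it is linear near the origin and outside a ball. Its Jacobian differs from $K(\delta\log|x|)$ by at most $\delta\max|K'|$. It equals $K_ix$ on an open annulus, which contains a point $Mr_i$.

Let $\kappa$ be the piecewise affine interpolant of $\kappa_0$ on the standard triangulation of a fine cubic grid. The Jacobians converge uniformly as the mesh tends to zero. For a fine enough grid, (11) therefore holds with $c=1+\max|K'|$, and $\kappa(x)=K_ix$ near $Mr_i$. The map $\kappa$ is continuous, and it is affine on each of finitely many polyhedra that cover $\mathbb R^n$. Every such map is represented exactly by a ReLU network (Arora et al., 2018, Theorem 2.1, applied componentwise).

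Let $A_i:=A+BK_i$ and $G_i(z):=C(zI-A_i)^{-1}B$. Near the steady state of $r_i$, the closed loop is affine with characteristic polynomial

$$
\chi_i(z)=\underbrace{\det(zI-A_i)\,z^{md}(z-1)^m}_{=:\chi_i^0(z)}\,\det(I+X_i(z)),\qquad X_i(z):=\frac{G_i(z)k_\xi}{(z-1)z^d}.
$$

It remains to find $d$ such that for every $k_\xi\ne0$, some $\chi_i$ has a root with $|z|>1$. Suppose instead that for every $d$ there is a gain $k^{(d)}\neq0$ for which all roots of all $\chi_i$ lie in the closed unit disc.

**Step 2: the gains are bounded.** At $z=\infty$,

$$
\log(\chi_i/\chi_i^0)=\operatorname{tr}X_i(z)+O(z^{-2d-4}).
$$

We compare the coefficients of $z^{-2d}$. On the left, each root $\lambda$ of $\chi_i$ or $\chi_i^0$ contributes $\mp\lambda^{2d}/(2d)$. Both polynomials have degree $n+m(d+1)$, so

$$
\Big|\operatorname{tr}\Big(\sum_{j=0}^{d-2}CA_i^jB\,k^{(d)}\Big)\Big|\le\frac{n+m(d+1)}{d}.
$$

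The sums $\sum_jCA_i^jB$ converge to the matrices $G_i(1)=G(K_i)$, which span $\mathbb R^{m\times m}$. Hence $k^{(d)}$ is bounded.

Along a subsequence, $k^{(d)}/|k^{(d)}|\to\bar k\ne0$. Since the path is obstructing, $\operatorname{tr}(G_i(1)\bar k)<0$ for some $i$. For this $i$, the polynomial $\det(wI+G_i(1)\bar k)$ has a root with $\operatorname{Re}w>0$.

**Step 3: an unstable root.** On the half-plane $\operatorname{Re}z>1$, the derivative of $\ell(z):=\log(z-1)+d\log z$ has positive real part, so $\ell$ is injective. We have $|\operatorname{Re}\ell|\to\infty$ as $z\to1$ or $z\to\infty$, and $|\operatorname{Im}\ell|>\pi/2$ at all other boundary points. Thus the image of $\ell$ meets the strip $|\operatorname{Im}|<\pi/2$ in a nonempty, open, and relatively closed set, i.e., it contains the strip.

Consequently, $Z_d(w):=\ell^{-1}(\log w)$ is holomorphic for $\operatorname{Re}w>0$ and satisfies $\operatorname{Re}Z_d>1$ and $(Z_d-1)Z_d^d=w$. From $|w|\ge|Z_d-1|(1+|Z_d-1|^2)^{d/2}$, we get $Z_d\to1$ uniformly on bounded sets. Along the subsequence,

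$$
\det\Big(wI+G_i\big(Z_d(|k^{(d)}|w)\big)\frac{k^{(d)}}{|k^{(d)}|}\Big)\longrightarrow\det(wI+G_i(1)\bar k)
$$

locally uniformly for $\operatorname{Re}w>0$. By Hurwitz's theorem, the left-hand side has a zero $w$ in this half-plane for large $d$. Then $z=Z_d(|k^{(d)}|w)$ is a root of $\chi_i$ with $\operatorname{Re}z>1$, a contradiction. ∎

### 4.2 Contracting loops with three or more outputs

We use the plant with state $x=(p,q)\in\mathbb R^m\times\mathbb R^m$ and dynamics

$$
p^+=p+\tau\big(\omega(q-p)+u\big),\qquad q^+=q+\tau\omega(p-q),\qquad y=p, \tag{12}
$$

where $\tau,\omega>0$. It has no zero at one, $M=[I\ \ I]^\top$, and $U=0$. By (4), a stabilizing feedback $u=-Jp$ has the DC gain $J^{-1}$. The state $q$ acts like a washout filter: it damps oscillations of $p$ without changing the DC gain. The next lemma uses this damping to construct a common norm.

**Lemma 7.** *Let $J_i=D_i+\omega\Omega_i+\omega^2Q_i+O(\omega^3)$ be finitely many matrices with $D_i\succeq0$ and $\Omega_i$ skew-symmetric, and let*

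$$
f_i(p,\zeta):=p^\top Q_ip+2\zeta^\top\Omega_ip-\zeta^\top D_i\zeta .
$$

*Suppose that for every unit vector $p$ there is a $\zeta\in\mathbb R^m$ such that*

$$
f_i(p,\zeta)>0\qquad\text{for all }i\text{ with }D_ip=0. \tag{13}
$$

*Then, for every sufficiently small $\omega>0$, there are $\tau>0$ and one norm in which (12) contracts under each feedback $u=-J_ip$.*

*Proof.* A vector $\zeta$ that satisfies (13) at $p$ also does so near $p$, and each $f_i$ is concave in $\zeta$. A partition of unity thus gives a smooth solution $\zeta(p)$ on the unit sphere. We extend it to be positively homogeneous of degree one and set

$$
h(x):=\frac{2|q|^2}{|p|^2+|q|^2}\,\zeta(q)^\top(p-q),\qquad W(x):=\tfrac12|x|^2+2\omega h(x).
$$

The function $h$ is positively homogeneous of degree two and $C^2$ away from $x=0$, so its gradient is Lipschitz. For small $\omega$, $W$ is positive definite. We write $h_p,h_q$ for the partial gradients and note that $h_p=\zeta(p)$ when $p=q$.

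The closed loop is $x^+=x+\tau Y_i(x)$ with $Y_i(x)=(-J_ip+\omega(q-p),\ \omega(p-q))$. Uniformly for $|x|=1$,

$$
\begin{aligned}
-\nabla W^\top Y_i&=(p+2\omega h_p)^\top J_ip+\omega|p-q|^2+2\omega^2(h_p-h_q)^\top(p-q)\\
&=(p+\omega h_p)^\top D_i(p+\omega h_p)+\omega|p-q|^2+\omega^2g_i(x)+O(\omega^3),
\end{aligned}
$$

where $g_i(x):=f_i(p,h_p)+2(h_p-h_q)^\top(p-q)$ is continuous and independent of $\omega$.

By (13), $g_i$ is bounded below by a positive constant on a neighborhood, in the sphere, of the compact set $\{p=q,\ D_ip=0\}$. Outside this neighborhood, $p^\top D_ip+|p-q|^2\ge c_0>0$, so the first two terms sum to at least $c_0\omega/2$ for small $\omega$. In both regions, $\nabla W^\top Y_i<0$ for small $\omega$.

We fix such an $\omega$. By compactness, homogeneity, and Lipschitz continuity of $\nabla W$, there are $\tau>0$ and $\rho<1$ with $W(x+\tau Y_i(x))\le\rho^2W(x)$ for all $x$ and $i$. Let $\mathcal B$ be the convex hull of $\{W\le1\}\cup-\{W\le1\}$. Each closed loop is linear and hence maps $\mathcal B$ into $\rho\mathcal B$. The norm with unit ball $\mathcal B$ proves the claim. ∎

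**Lemma 8.** *For every $m\ge3$, there are matrices $J_i$ that satisfy the assumptions of Lemma 7 and $0\in\operatorname{conv}\{J_i^{-1}\}$ for all small $\omega>0$.*

*Proof.* **The case $m\ge4$.** To orthonormal vectors $a,b$, we assign the rotation generator $H=ab^\top-ba^\top$ and the projection $R=aa^\top+bb^\top$. The pairs $(H,\,2I-mR)$ have mean zero under the orthogonal group. They also span the space of pairs of a skew-symmetric and a traceless symmetric matrix. To see this, note that replacing $b$ by $-b$ only changes the sign of $H$, and that the differences of two projections $R$ include all $aa^\top-bb^\top$.

Hence zero is an interior point of the convex hull of these pairs, and so of finitely many of them. Since $m\ge4$, a small perturbation makes the corresponding planes intersect pairwise only in the origin, while zero remains in the convex hull. Using $H_i^2=-R_i$, we set

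$$
J_i:=2\omega\big(H_i+\omega(2I-mR_i)\big)^{-1}=(I-R_i)-2\omega H_i-2(m-2)\omega^2R_i+O(\omega^3).
$$

Then $0\in\operatorname{conv}\{J_i^{-1}\}$. A unit vector $p$ satisfies $(I-R_i)p=0$ for at most one $i$. For this $i$, we have $f_i(p,-tH_ip)=4t-2(m-2)>0$ for large $t$.

**The case $m=3$.** Now any two planes share a line, and (13) has to hold for two indices at once. For a small $\eta>0$, we take the six pairs $(a_i,E_i)$ obtained from

$$
a=(\pm1-\eta,\ \eta,\ 0)^\top,\qquad E=\operatorname{diag}(1,1,-2)
$$

by cyclic permutation of the coordinates. They have three properties.

(a) We have $\sum_ia_i=0$ and $\sum_iE_i=0$.

(b) Any three of the $a_i$ are linearly independent. Indeed, two vectors from the same permutation span a coordinate plane that contains none of the other four. Three vectors from different permutations are close to the coordinate vectors, up to sign.

(c) For $i\ne j$ and $s,t\ge0$, not both zero,

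$$
(sa_i+ta_j)^\top(sE_i+tE_j)(sa_i+ta_j)>0 .
$$

For vectors from the same permutation, this holds because $E_i=E_j$ is the identity on their span. For different permutations and $\eta=0$, the expression equals $s^2(s-2t)+t^2(s+t)=s(s-t)^2+t^3$, up to an exchange of $s$ and $t$. This is positive, and positivity persists for small $\eta$ by compactness.

Let $[a]_\times v:=a\times v$, let $\operatorname{adj}$ denote the adjugate, and set

$$
J_i:=a_ia_i^\top-\omega[E_ia_i]_\times+\omega^2\operatorname{adj}E_i .
$$

The identities $[a]_\times[b]_\times=ba^\top-(a^\top b)I$ and, for symmetric $E$, $E[Ea]_\times=[a]_\times\operatorname{adj}E$ give

$$
([a_i]_\times+\omega E_i)J_i=(\omega\,a_i^\top E_ia_i+\omega^3\det E_i)\,I .
$$

For small $\omega$, $J_i^{-1}$ is thus a positive multiple of $[a_i]_\times+\omega E_i$. By (a), $0\in\operatorname{conv}\{J_i^{-1}\}$.

It remains to verify (13). For a unit vector $p\perp a_i$ and $\zeta=p\times v$ with $v\perp p$, we have

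$$
f_i=p^\top(\operatorname{adj}E_i)p+2v^\top E_ia_i-|a_i\times v|^2 .
$$

By (b), $p$ is orthogonal to at most two of the six vectors. If it is orthogonal only to $a_i$, we take $v=ta_i$ with large $t$. If it is orthogonal to $a_i$ and $a_j$, we set $\Delta:=|a_i\times a_j|$ and write

$$
(ta_i+a_j)^\top(tE_i+E_j)(ta_i+a_j)=c_3t^3+c_2t^2+c_1t+c_0, \tag{14}
$$

where $c_0,c_3>0$ by (c). For $t>0$, we choose

$$
v=\Delta^{-2}\big[(a_i^\top E_ja_j+c_0/t)\,a_i+(a_i^\top E_ia_j+c_3t)\,a_j\big].
$$

Since $p=\pm a_i\times a_j/\Delta$, every symmetric $E$ satisfies $\Delta^2p^\top(\operatorname{adj}E)p=(a_i^\top Ea_i)(a_j^\top Ea_j)-(a_i^\top Ea_j)^2$. Substitution gives

$$
\frac{\Delta^2f_i}{c_3}=c_1+\frac{2c_0}{t}-c_3t^2,\qquad \frac{\Delta^2f_j}{c_0}=c_2+2c_3t-\frac{c_0}{t^2}.
$$

The first expression is positive for small $t$ and the second for large $t$. Moreover, $t$ times the first plus $t^2$ times the second equals (14), which is positive by (c). Hence the nonempty open sets $\{t:f_i>0\}$ and $\{t:f_j>0\}$ cover $(0,\infty)$. By connectedness they intersect, which proves (13). ∎

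*Proof of Theorem 5 for (N).* We take the plant (12) and the norm given by Lemmas 7 and 8. The set $\mathcal O=\{K:\|A+BK\|<1\}$ is open and convex, and $0\in\operatorname{conv}G(\mathcal O)$. Hence it contains an obstructing path, along which $\|A+BK(s)\|$ is bounded away from one.

For small $\delta$, the network of Lemma 6 satisfies $\|A+BD\kappa(x)\|\le\rho<1$ almost everywhere by (11). As $\kappa$ is Lipschitz, (N) follows. The output delay preserves (N), and Lemma 6 gives the instability. ∎

### 4.3 Incrementally stable loops with two outputs

Since (N) implies (I), only the case $m=2$ remains. By Theorem 4, the example cannot contract in any norm. Instead, we use a long memory, so that no input can make the Jacobian of the network vary rapidly over an extended time.

*Proof of Theorem 5 for (I) and $m=2$.* We identify $\mathbb R^2$ with $\mathbb C$ and consider the shift register $x_k=(u_{k-1},\dots,u_{k-T})$, $y_k=u_{k-1}$, with $T\ge3$. It has no zero at one. For $|\lambda|<1$, the feedback

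$$
u_k=3\lambda u_{k-1}-3\lambda^2u_{k-2}+\lambda^3u_{k-3}
$$

is stabilizing with DC gain $(1-\lambda)^{-3}$. For $\lambda=0$ and $\lambda=1-\tfrac12e^{\mathrm i\pi/3}$, the DC gains are $I$ and $-8I$. For $T=3$, the connected component of the set of stabilizing real feedbacks that contains this family therefore contains an obstructing path. We fix this path and denote its $6\times6$ closed-loop matrices by $\hat A(s)$. Padded with zeros, it is an obstructing path $K(s)$ for every $T\ge3$.

We now use the standard estimate for slowly varying systems (cf. Desoer, 1970). Let $P(s)$ solve $\hat A^\top P\hat A-P=-I$. On $[0,1]$, we have $\|\hat A(s)\|_{P(s)}\le\rho_0<1$ and $\|\cdot\|_{P(s')}\le e^{c_1|s-s'|}\|\cdot\|_{P(s)}$. Hence

$$
|\hat A(s_T)\cdots\hat A(s_1)|\le c_0\rho_0^T\exp\Big(c_1\sum_{j=1}^{T-1}|s_{j+1}-s_j|\Big) \tag{15}
$$

for all $s_j\in[0,1]$, with constants independent of $T$. We fix $T$ such that $c_0\rho_0^Te^{2c_1}\le1/2$.

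Consider any trajectory of the plant, with arbitrary inputs. Let $b_k:=\max_{1\le j\le T}|u_{k-j}|$ and let $s_k$ be $\delta\log b_k$ clipped to $[0,1]$, where $\log0=-\infty$. For $k_0\le k\le k_0+T$, we split this maximum into the inputs before time $k_0$ and the remaining ones. The first part is nonincreasing in $k$ and the second is nondecreasing. Thus $b_k$ and $s_k$ are first nonincreasing and then nondecreasing, and the total variation of $s_k$ on this window is at most two.

By (15), the first three blocks of any solution of $e^+=(A+BK(s_k))e$ are at least halved every $T$ steps. The other blocks are delayed copies of these. This time-varying system is therefore uniformly exponentially stable, with constants independent of $\delta$ and of the trajectory. By variation of constants, it remains so under all sufficiently small time-varying perturbations of its matrices.

Let $\kappa$ be the network of Lemma 6. By (11) and $b_k\le|x_k|\le\sqrt T\,b_k$, the Jacobian at $x_k$ of every sufficiently fine mollification of $\kappa$ is within $O(\delta)$ of $K(s_k)$. For small $\delta$, the variational equation of the mollified loop (3) is thus uniformly exponentially stable along all trajectories. Integrating along the segment between two initial states and two input sequences yields (I), with constants independent of the mollification. In the limit, (I) holds for $\kappa$. The output delay preserves (I), and Lemma 6 gives the instability. ∎

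**Remark 9.** The obstruction is caused by the constant gain. Under (I), for any $m$ and small $\varepsilon>0$, the controller

$$
u=\kappa(x,r)-\kappa(\varepsilon M\xi,r)+\varepsilon U\xi
$$

tracks every reference with global exponential stability. This follows from Lemma 3 with $\Phi(x,\nu)=F_r(x)+B\psi_r(\nu)$, $\bar x(\nu)=M\nu$, and $\pi(\nu)=\nu-r$. It is the inversion-based design discussed by Simpson-Porco (2021a), which here costs one additional evaluation of the network.

## 5 Conclusion

For square linear plants without a zero at one, we determined which of three incremental stability properties of an NN control loop guarantee a constant integrator gain for global offset-free tracking. Contraction in a quadratic norm always does, with an explicit gain that also preserves the LMI conditions. Contraction in a general norm does so exactly for at most two outputs, and incremental exponential input-to-state stability exactly for one.

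Our counterexamples use state feedback and an output delay, and we have not tried to minimize their size. It remains open whether the same thresholds hold for networks that only read the output error $r-y$.
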